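# Sharp limits of the few-body level interaction in two coupled metallic grains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalabert, Pichard and Beenakker derived the level interaction of a metal from the assumption that it is pairwise additive. We determine how far this assumption holds in a solvable model: two chaotic grains without time-reversal symmetry, coupled by Dyson's Brownian motion, with $N$ levels and conductance $g=N^\alpha$, $0<\alpha<1$. For $\alpha>1/3$ their gas approaches the joint distribution of all $N$ levels in total variation. For $\alpha<1/3$ that distribution is asymptotically singular to every gas with pair interactions, whatever the potentials. With $k$-body interactions the threshold is $\alpha=1/(2k-1)$, and above it the smallest possible error is $(N/g^{2k-1})^{1/2}N^{o(1)}$.

---

In the classical ensembles of random matrix theory the joint density of the levels factorizes over pairs. It is the Boltzmann weight of a gas with logarithmic repulsion [1]. The levels of a metal follow this law only within the Thouless energy $E_c$ [2]. On larger scales the spectral form factor is the random-matrix value times the classical return probability, which is the law of Al'tshuler and Shklovskii [3,4].

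Jalabert, Pichard and Beenakker (JPB) [5] kept the factorization over pairs as their one hypothesis, and found the pair potential by inverting this form factor. They noted that all higher correlations would then be determined. Kravtsov and Lerner carried the picture to the mobility edge [6]. Later work refined the two-level function [7]. For band matrices, Erdős and Knowles proved the Al'tshuler–Shklovskii formulas and the Gaussian character of the density fluctuations [8]. These results concern correlations of fixed order, and do not decide whether the joint density factorizes. Pair interactions have been derived for transmission eigenvalues in limiting regimes [9,10]. For the levels of a metal, we know of no published lower bound on the error of the best pair potential.

How large a spectrum can a pair potential describe, and what is gained by letting more levels interact at once? We answer both questions for a sample with one nonzero diffusion mode. Up to factors $N^{o(1)}$, the JPB gas is accurate for spectra of as many as $g^3$ levels, and no pair gas goes further. Each additional body extends the range by a factor $g^2$.

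The model is the evolution operator
$$U=(U_1\oplus U_2)\,W_\gamma .\tag{1}$$
Here $U_1,U_2$ are independent Haar unitaries of size $n=N/2$. The independent matrix $W_t$ is Brownian motion on $U(N)$: $W_0=1$ and $W_{t+dt}=W_te^{\mathrm i\,dH}$, where $dH$ is a GUE matrix with $\langle|dH_{ij}|^2\rangle=dt/N$. Pandey and Shukla solved this crossover [11], and Frahm and Pichard applied it to coupled cavities [10].

The levels are the eigenphases $0\le\theta_1<\dots<\theta_N<2\pi$, and $P$ is their density. An imbalance between the grains decays at rate $\gamma$ per period. Thus $E_c=\gamma$, and the dimensionless conductance is $g=N\gamma$. For $p_a=\operatorname{tr}U^a$ and $1\le a\le n$, Eq. (9) below gives
$$\langle|p_a|^2\rangle=a+e^{-\gamma a}\frac{\sinh(\gamma a^2/N)}{\sinh(\gamma a/N)}=a(1+e^{-\gamma a})\big(1+O(g^{-2})\big).\tag{2}$$
This is the Al'tshuler–Shklovskii form factor for the relaxation rates $0$ and $\gamma$. The JPB prescription turns it into the gas
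$$Q\propto\exp\Big[-2\sum_{i<j}f(\theta_i-\theta_j)\Big],\qquad f(\theta)=\sum_{a\ge1}\frac{\cos a\theta}{a(1+e^{-\gamma a})}.\tag{3}$$

A *$k$-body gas* is any probability density on the ordered levels of the form $\prod_{|I|=k}\psi_I\big((\theta_i)_{i\in I}\big)$, with measurable $\psi_I\ge0$. The factors may depend on $N$ and on the labels $I$, and they need no symmetry or regularity. Confining potentials, hard cores and nearest-neighbour forces are all included. We write $d(P,Q)=\frac12\int|P-Q|$.

**Theorem.** *Fix $0<\alpha<1$, $k\ge2$ and $\epsilon>0$. In the model (1) let $g=N^\alpha$, and put $\sigma_k=(N/g^{2k-1})^{1/2}$. For all large even $N$:*

*(a) Every $k$-body gas $Q'$ satisfies*
$$d(P,Q')\ge1-N^{\epsilon}/\sigma_k\qquad\text{and}\qquad d(P,Q')\ge N^{-\epsilon}\min(1,\sigma_k).\tag{4}$$

*(b) Some $k$-body gas $Q_k$ satisfies*
$$d(P,Q_k)\le N^{\epsilon}\sigma_k.\tag{5}$$
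*For $k=2$ one can take the JPB gas (3). For $k\ge3$ one can take symmetric, rotation-invariant interactions, together with walls that keep $\theta_i$ within $N^\epsilon$ spacings of $2\pi i/N$.*

The proof writes $P$ and $Q$ as Pfaffians and expands $\log(P/Q)$ to all orders in $1/g$. The term of order $g^{-l}$ couples exactly $l+2$ levels. Convexity then gives (b), and an anticoncentration inequality gives (a).

Throughout, $D=N^\delta$, where $\delta>0$ is small in terms of $\alpha,k,\epsilon$. In particular $D^{40}\le g$. Constants do not depend on $N$, and *negligible* means smaller than every power of $1/N$. The distance from $\theta_i$ to $\theta_j$ on the circle is $|\theta_{ij}|$.

We begin with the two densities. For an odd sequence $w_r$, $r\in\mathbb Z+\frac12$, put
$$M_w=\Big[\sum_{r>0}w_r\sin r(\theta_i-\theta_j)\Big]_{i,j=1}^N,\qquad \Delta=\prod_{i<j}\sin\frac{\theta_i-\theta_j}2 .$$
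Let $S(\theta)=\vartheta_1(\theta/2)/\vartheta_4(\theta/2)$, with nome $e^{-\gamma}$. This is a rescaled Jacobi function $\mathrm{sn}$. With $\eta_a=(1+e^{\gamma|a|})^{-1}$, its classical expansions are
$$S(\theta)=2e^{-\gamma/4}\sin\frac\theta2\,\exp\sum_{a\ge1}\frac{2\eta_a}a\cos a\theta\ \propto\ \sum_{r>0}\frac{\sin r\theta}{\sinh\gamma r}.\tag{6}$$

**Lemma 1.** *We have $P\propto\Delta\operatorname{Pf}M_w$ with $w_r=e^{-\gamma r^2/N}$ for $r>0$, and $Q\propto\Delta\operatorname{Pf}M_{w^0}$ with $w^0_r=1/\sinh\gamma r$. Moreover*
$$\operatorname{Pf}M_{w^0}\propto\prod_{i<j}S(\theta_i-\theta_j)\propto\Delta\,G_\gamma,\qquad G_\gamma=\prod_{a\ge1}(1-\eta_a)\,e^{\eta_ap_ap_{-a}/a}.\tag{7}$$

The Pfaffian form of $P$ goes back to [11], and the elliptic Pfaffian identity is known [12]. We include the short proofs.

*Proof.* Expanding the Pfaffian and using Weyl's formula gives
$$\operatorname{Pf}M_w\propto\Delta\sum_R\chi_R\prod_{r\in R}w_r .\tag{8}$$
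Here $R$ runs over sets of $n$ positive half-integers, and $\chi_R$ is the character with shifted highest weight $R\cup(-R)$. By the Cartan–Helgason theorem, these characters have mean $1$ on $U(n)\times U(n)$ and all other irreducible characters have mean $0$. The generator $\mathcal L$ of $W_t$ has eigenvalue $\text{const}-N^{-1}\sum_{r\in R}r^2$ on $\chi_R$. This gives $P$.

As functions of $\theta_1$, the Pfaffian and the product of the $S(\theta_i-\theta_j)$ both have antiperiod $2\pi$ and period $2\mathrm i\gamma$. The product has simple poles at $\theta_j+\mathrm i\gamma$ and simple zeros at $\theta_j$. The Pfaffian has no worse poles and vanishes at $\theta_j$. Their ratio is therefore constant in $\theta_1$, and by symmetry in every variable. The constant is nonzero by (8). The rest follows from (3) and (6). ∎

Let $\mu=\sum_i\delta_{\theta_i}-N\,d\theta/2\pi$. Let $\mathcal G_D$ be the convex set of ordered configurations with $|\theta_i-2\pi i/N|\le D/N$ for all $i$. On $\mathcal G_{2D}$ we have $|\mu[0,x]|\le D$.

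**Lemma 2.** *Under $P$ and under $Q$, the complement of $\mathcal G_D$ has negligible probability.*

*Proof.* In the basis $e^{\mathrm ir\theta}$, regard the weight $w$ of either law as a diagonal matrix. Let $\Pi$ project on $|r|<n$. For a function $\psi$ close to $1$, put $\Psi=\Pi\psi\Pi$. De Bruijn's integration formula gives, with determinants on the range of $\Pi$,
$$\Big\langle\prod_i\psi(\theta_i)\Big\rangle^2=\det(\Pi\psi w\psi\Pi w^{-1})=(\det\Psi)^2\det\big(1+\Psi^{-1}\Pi\psi\Pi^\perp w\psi\Pi\Psi^{-1}w^{-1}\big).\tag{9}$$
Take $\psi=\exp\sum_{j=1}^m z_je^{\mathrm ia_j\theta}$ with all $a_j\ne0$. The coefficient of $z_1\cdots z_m$ in the logarithm of (9) is twice the joint cumulant of the $p_{a_j}$. It is a sum of $O_m(1)$ traces of words in shifts and diagonal matrices, and it vanishes unless $\sum a_j=0$. The case $m=2$ gives (2).

Only diagonal entries within $\sum|a_j|$ of $\pm n$ contribute. In $\log\Psi$ the other entries equal those of $\log\psi$, which vanish. In the second determinant every word contains $\Pi^\perp$. Each diagonal entry of a word has modulus at most $1$, because $\Pi^\perp w$ and $\Pi w^{-1}$ occur equally often and $|w_r|$ decreases with $|r|$. So the cumulant is $O_m(\sum|a_j|)$.

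It follows that a sum $\sum_{J\le|a|<2J}c_ap_a$ with $c_a=O(1/J)$ has all its moments bounded. Selberg's polynomials bound the indicator of an arc from above and below, with degree $N$, $L^1$ error $O(1/N)$ and coefficients $O(1/|a|)$ [13]. Hence every $L^m$ norm of $\mu[0,x]$ is $O_m(\log N)$. Apply Markov's inequality at the $N$ points $x=2\pi i/N$, and use the monotonicity of the counting function between them. ∎

Next we compute the corrections to $Q$ as a formal series. Start from the pair gas of a smaller Thouless energy, and make up the difference by Brownian motion. Relative to $Q$ this gives
$$Z(\zeta)=G_\gamma^{-1}\,e^{g\gamma\zeta\mathcal L}\,G_{\gamma(1-g\zeta)},\qquad \log Z(\zeta)\sim\sum_{l\ge1}\zeta^l\,\Xi_l ,\tag{10}$$
where the $\Xi_l$ are defined as Taylor coefficients at $\zeta=0^+$.

Put $y_a=p_a/\cosh(\gamma a/2)$ for $a\neq0$, and $y_0=0$. A *local form of degree $m$* is an expression
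$$\gamma^{m-1}\sum_{a_1+\dots+a_m=0}c(\gamma a_1,\dots,\gamma a_m)\,y_{a_1}\cdots y_{a_m}.$$
The coefficient $c$ must be real, even, symmetric and smooth on the hyperplane $\sum\xi_j=0$. It and each of its derivatives must be polynomially bounded, uniformly in $\gamma$.

By Poisson summation, a local form is the integral against $\mu^{\otimes m}$ of the periodization of $\mathcal K(x_1/\gamma,\dots,x_m/\gamma)$. The kernel $\mathcal K$ is the Fourier transform of $c/\prod_j\cosh(\xi_j/2)$, so it is a Schwartz function of the differences of its arguments.

**Lemma 3.** *$\Xi_l$ is a sum of local forms of degrees $2,\dots,l+2$. The coefficient $c_l$ of degree $l+2$ is independent of $\gamma$ and is not identically zero.*

*Proof.* On symmetric functions, $2N\mathcal L=\sum_i\partial_i^2+\sum_{i\ne j}\cot\frac{\theta_i-\theta_j}2\,\partial_i$. Put $\lambda_a=|a|\,\partial/\partial p_a$ and $\lambda_a^*=p_a-\lambda_{-a}$, so that $[\lambda_a,\lambda_b^*]=|a|\delta_{ab}$. The chain rule gives the familiar collective-field form [14], $\mathcal L=\mathcal L_0+\mathcal L_1/N$, where
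$$\mathcal L_0=-\tfrac12\sum_{a\ne0}\lambda_a^*\lambda_a,\qquad\mathcal L_1=-\tfrac12\sum_{ab>0}\big(\lambda_a^*\lambda_b^*\lambda_{a+b}+\lambda_{a+b}^*\lambda_a\lambda_b\big).$$
These two operators commute, since $|a+b|=|a|+|b|$ when $ab>0$. Also $\mathcal L_0G_\gamma=\partial_\gamma G_\gamma$, since $\partial_\gamma\eta_a=-|a|\eta_a(1-\eta_a)$. Hence $Z\sim e^{\zeta\mathcal A}1$, where $\mathcal A=\gamma^2G_\gamma^{-1}\mathcal L_1G_\gamma$.

Write $s_a=\operatorname{sgn}a$ and $\tau_a=\tanh(\gamma a/2)$. With sums over $a,b,a+b\neq0$,
$$\mathcal L_1=-\tfrac14\sum(s_a+s_b)(a+b)\,p_ap_b\,\partial_{p_{a+b}}-\tfrac12\sum ab\,p_{a+b}\,\partial_{p_a}\partial_{p_b}.$$
Conjugation by $G_\gamma$ adds $\frac12(s_a-\tau_a)p_{-a}$ to $a\,\partial_{p_a}$. In the first-order term this replaces $s_a+s_b$ by $\tau_a+\tau_b$. It also produces a sum of terms $p_ap_bp_c$ with $a+b+c=0$. Since $s_as_b+s_bs_c+s_cs_a=-1$, their symmetrized coefficient is $-\frac1{24}(1+\tau_a\tau_b+\tau_b\tau_c+\tau_c\tau_a)$. The addition formulas now give
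$$\mathcal A=-\frac{\gamma^2}{24}\sum_{a+b+c=0}y_ay_by_c-\frac{\gamma^2}4\sum(a+b)\tau_{a+b}\,y_ay_b\,\partial_{y_{a+b}}-\frac{\gamma^2}2\sum ab(1+\tau_a\tau_b)\,y_{a+b}\,\partial_{y_a}\partial_{y_b}.\tag{11}$$

The series $\Xi=\sum\zeta^l\Xi_l$ solves $\partial_\zeta\Xi=e^{-\Xi}\mathcal Ae^\Xi$. So $\Xi_1$ is the first term of (11), and $\Xi_{l+1}$ is built by three operations.

- The first-order term acts on $\Xi_l$ and raises the degree by one.
- The second-order term joins forms of degrees $m',m''$, taken from $\Xi_{l'}$ and $\Xi_{l-l'}$, into a form of degree $m'+m''-1$.
- The second-order term acts on $\Xi_l$ alone and lowers the degree by one.

The first two operations multiply coefficients by smooth, polynomially bounded functions. The third also introduces a Riemann sum $\gamma\sum_a$ at fixed $a+b$. This sum is polynomially bounded, because $1+\tau_a\tau_b$ and its derivatives in $(\gamma a,\gamma b)$ are $O(\min(1,e^{\gamma|a+b|-\gamma|a|}))$. Forms of degree one vanish. Induction gives the first assertion. The top degree never uses the third operation, so $c_l$ does not depend on $\gamma$.

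To see that $c_l\ne0$, treat $y_0$ as a free variable in the top-degree recursion and keep the monomials $y_0^ly_ay_{-a}$. These form a closed system, because every derivative in (11) carries a factor of its own index. Put $\xi=\gamma a$ and
$$h(x)=\sum_l(l+1)(l+2)\,c_l(\xi,-\xi,0,\dots,0)\,x^l.$$
The recursion becomes $h'=-\frac14-\xi\tau_ah+\xi^2(1-\tau_a^2)h^2$, with $h(0)=0$. Its solution is
$$h(x)=-\frac{\cosh^2(\xi/2)}{2\xi}\Big[\tanh\frac{(1+x)\xi}2-\tanh\frac\xi2\Big].$$
No derivative of $\tanh$ vanishes identically, so $c_l\not\equiv0$. ∎

Integrating by parts against $\mu$ gives the estimate that we use later. On $\mathcal G_{2D}$, for $m\ge1$ distinct labels and any fixed $q$,
$$|\partial_{i_1}\cdots\partial_{i_m}\Xi_l|\le C\,D^{\,l+2-m}\,\gamma^{-m}\Big(1+\frac{\operatorname{diam}\{\theta_{i_1},\dots,\theta_{i_m}\}}\gamma\Big)^{-q}.\tag{12}$$
The derivative vanishes if $m>l+2$.

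We now show that the formal series, evaluated at $\zeta=1/g$, describes the true density.

**Proposition 4.** *For every fixed $L$, uniformly on $\mathcal G_{2D}$,*
$$\log P=H+O(N^5g^{-L/2}),\qquad H=\log Q+\sum_{l=1}^Lg^{-l}\,\Xi_l+\mathrm{const}.\tag{13}$$

*Proof.* Fix a configuration in $\mathcal G_{2D}$. Put $F(z)=\prod_iS(z-\theta_i)$ and $u(z)=e^{-\mathrm inz}F(z-\mathrm i\gamma/2)$. By (6), for $0<y<\gamma$,
$$\log|S(x-\mathrm iy)|=\frac y2-\frac\gamma4+\sum_{a\ge1}\frac{\sinh a(y-\gamma/2)}{a\cosh(a\gamma/2)}\cos ax .$$
For $|y-\gamma/2|\le3\gamma/8$ this function of $x$ has total variation $O(1)$, by Poisson summation. Hence
$$|u|=1\ \text{ on }\mathbb R,\qquad\big|\log|u(z)|\big|\le CD\ \text{ for }|\operatorname{Im}z|\le3\gamma/8.\tag{14}$$
It follows that $|u^{(m)}|\le C(D/\gamma)^m$ on $\mathbb R$, and that the Fourier coefficients obey $|\hat u_a|\le e^{CD-3\gamma|a|/8}$.

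Let $\mathsf H$ be the Hardy space of $2\pi$-antiperiodic functions on the strip $|\operatorname{Im}z|<\gamma/2$. Its norm is given by $\|h\|^2=\frac12(\|h_+\|^2+\|h_-\|^2)$, where $h_\pm(x)=h(x\mp\mathrm i\gamma/2)$. An orthonormal basis is $e_r=e^{\mathrm irz}/\sqrt{\cosh\gamma r}$. If $E:\mathsf H\to\mathbb C^N$ is evaluation at the levels, then
$$2\mathrm iM_w=E\operatorname{diag}(w_r\cosh\gamma r)E^*.$$
Multiplication by $F$ is an isometry $T$ of $\mathsf H$ onto $\ker E$, because $|F|=1$ on both edges and the zeros of $F$ in the strip are the levels.

*Step 1: a cut-off weight whose Pfaffian has no zeros.* Let $\Lambda=D^2$, and let $\zeta$ be complex with $|\zeta|\le D^{-20}$. Define $\tilde w$ and a diagonal operator $V$ by
$$\omega(\xi)=\frac{\xi^2}{(1+e^{\xi-2\Lambda})(1+e^{-\xi-2\Lambda})},\qquad V_r=\frac1{\tilde w_r\cosh\gamma r}=\frac{e^{\gamma r+\zeta\omega(\gamma r-g/2)}-e^{-\gamma r+\zeta\omega(\gamma r+g/2)}}{2\cosh\gamma r}.$$
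At $\zeta=0$ we have $\tilde w=w^0$. In general $|V_r/\tanh\gamma r-1|\le\frac12$ and $|\partial_\zeta\log V_r|\le C\Lambda^2$. We claim that
$$\|(T^*VT)^{-1}\|\le C\gamma^{-3}.\tag{15}$$
A Neumann series does not suffice, since $\tanh\gamma r$ can be of order $\gamma$. We use antisymmetry instead.

Identify $e_r$ with $e^{\mathrm irx}$, and for this step measure $x$ in units of $\gamma$. Then $\hat\xi=-\mathrm i\partial_x$ has the eigenvalues $\gamma r$. Put $\varkappa=(\hat\xi/\tanh\hat\xi)^{1/2}$ and $\beta=e^{\hat\xi/2}(\hat\xi/\sinh\hat\xi)^{1/2}$. The two terms of $V$ act on the two edges of the strip. Multiplication by $F$ on these edges shifts $\hat\xi$ by $\pm g/2$ and multiplies by $u$ and $\bar u$. Therefore
$$\varkappa\,T^*VT\,\varkappa=\hat\xi+B,\qquad B=\tfrac12(B_+-B_+^{\top}),\qquad B_+=\beta\,\bar u\,(e^{\zeta\omega(\hat\xi)}-1)\,u\,\beta,$$
where $\top$ transposes the kernel on the line.

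Consider $C^1$ kernels that are invariant under translation of both arguments by the period. They form a Banach space with norm
$$\|Y\|_*=\sup_{x,y}\,(1+|x-y|)^2e^{|x-y|}\big(|Y|+|\partial_xY|+|\partial_yY|\big).$$
Shift the Fourier contour to $\operatorname{Im}\xi=\pm2$. This shows that the kernel of $\bar u(e^{\zeta\omega}-1)u$ and its derivatives up to order five are at most $C|\zeta|\Lambda^8e^{-2|x-y|}$. It also shows that $\beta$ is $9-\partial_x^2$ composed with a convolution whose kernel is $O(e^{-2|x|})$. Hence $\|B\|_*\le C\Lambda^{-2}$.

For an antisymmetric kernel $B'$ define
$$(\mathcal IB')(x,y)=-\mathrm i\int_0^\infty B'(x+t,y-t)\,dt.$$
The same integral over all real $t$ vanishes. So $\mathcal IB'$ is symmetric, and estimating it for $x\ge y$ gives $\|\mathcal IB'\|_*\le C\|B'\|_*$. The kernel $Y=\mathcal IB'$ solves $\hat\xi Y+Y\hat\xi=B'$.

Integration by parts gives $\|Y\hat\xi Y'\|_*\le C\|Y\|_*\|Y'\|_*$. Moreover $Y\hat\xi Y$ is antisymmetric when $Y$ is symmetric. So $Y\mapsto\mathcal I(B-Y\hat\xi Y)$ is a contraction on a small ball of symmetric kernels. Its fixed point satisfies
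$$\hat\xi+B=(1+Y)\,\hat\xi\,(1+Y),\qquad\|Y\|\le\tfrac12 .$$
On antiperiodic functions $\|\hat\xi^{-1}\|=2/\gamma$, so $\|(\hat\xi+B)^{-1}\|\le8/\gamma$. Now write
$$(\hat\xi+B)^{-1}=\hat\xi^{-1}-\hat\xi^{-1}B\hat\xi^{-1}+\hat\xi^{-1}B(\hat\xi+B)^{-1}B\hat\xi^{-1}.$$
Both $\varkappa\hat\xi^{-1}$ and $\varkappa\hat\xi^{-1}\varkappa$ have norm $O(1/\gamma)$. This proves (15).

Consequently $K=1-T(T^*VT)^{-1}T^*V$ is a projection of rank $N$ and norm at most $N^3$. Its kernel is $\ker E$ and its range is $V^{-1}\operatorname{ran}E^*$. Hence $M_{\tilde w}$ is invertible, and $K=V^{-1}E^*(EV^{-1}E^*)^{-1}E$. The function
$$\Theta(\zeta)=\tfrac12\log\big(\det M_{\tilde w}/\det M_{w^0}\big)$$
is therefore analytic on the disc, with $|\Theta'|=\frac12|\operatorname{tr}(K\,\partial_\zeta\log V)|\le N^5$. By Cauchy's estimate, $\Theta(1/g)$ equals its Taylor polynomial of degree $L$ up to $O(N^5g^{-L/2})$.

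*Step 2: weights far from $|r|=n$ change only the normalization.* Put $\xi_r=\gamma(|r|-n)$, and call $r$ *deep* if $\xi_r<-\Lambda$. Suppose that an even sequence $\rho$ satisfies
$$|\rho_r|\le(N+|r|)^C,\qquad|\rho_r-1|\le e^{-\Lambda/2}\ \text{ if }|\xi_r|\le\Lambda,\qquad|\rho_r|\ge N^{-1}e^{-|\xi_r|/2}\ \text{ if $r$ is deep}.\tag{16}$$
We claim that
$$\frac{\det M_{\rho\tilde w}}{\det M_{\tilde w}}=\det\big(1+K(\rho-1)\big)=\big(1+O(e^{-\Lambda/10})\big)\prod_{r\text{ deep}}\rho_r.\tag{17}$$
The first equality follows from the formula for $K$. For the second, let $\lesssim$ allow a factor $e^{CD}$. We first prove
$$\|T^*e_r\|\lesssim e^{-3|\xi_r|/8}\quad(\xi_r<0),\qquad\qquad\|Ke_r\|\lesssim e^{-3\xi_r/8}\quad(\xi_r>0).\tag{18}$$
By reflection in the real axis we may take $r>0$. For the first bound, compute the $r$th Fourier coefficient of $Fh$, $h\in\mathsf H$, on the line $\operatorname{Im}z=-\gamma/8$. There $|F|\lesssim e^{-3\gamma n/8}$ by (14).

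For the second bound, choose $h$ so that $h_+$ is the positive-frequency part of $\overline{F_+}(e_r)_+$. By the decay of $\hat u_a$, the discarded part and $h_-$ both have norm $\lesssim e^{-3\xi_r/8}$. So does $(e_r)_-$. Thus $\|e_r-Th\|\lesssim e^{-3\xi_r/8}$, and $KT=0$ gives (18).

Let $\varrho$ equal $\rho$ at deep indices and $1$ elsewhere, and write $1+K(\rho-1)=\varrho+X$. Column $s$ of $X$ is $(\rho_s-1)(K-1)e_s$ if $s$ is deep, and $(\rho_s-1)Ke_s$ otherwise. By (18), $\|\varrho^{-1/2}T\|\lesssim1$. Column $s$ of $\varrho^{-1/2}X\varrho^{-1/2}$ therefore has norm

- $\lesssim e^{-|\xi_s|/8}$ if $s$ is deep;
- $\lesssim e^{-\Lambda/2}$ if $|\xi_s|\le\Lambda$;
- $\lesssim(N+|s|)^Ce^{-\xi_s/8}$ if $\xi_s>\Lambda$.

The last case uses, for deep $r$, the bound $|K_{rs}|\lesssim\min(e^{-3|\xi_r|/8},e^{-3\xi_s/8})\le e^{-|\xi_r|/4-\xi_s/8}$. The column norms sum to $O(e^{-\Lambda/10})$. This bounds the trace norm and proves (17).

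*Step 3: comparison.* Up to a constant factor, the weight of $P$ is $w_r=2e^{-\gamma r-\xi_r^2/g}$ for $r>0$. At $\zeta=1/g$ the ratio $w/\tilde w$ satisfies (16), because $|\xi_r|\le g/2$ at deep indices. Hence $\log(P/Q)=\Theta(1/g)+\text{const}$, with a negligible error.

By (7) and (8), $Z(\zeta)$ equals $\operatorname{Pf}M_{\hat w}/\operatorname{Pf}M_{w^0}$ times a factor independent of the levels, where
$$\hat w_r=\frac{2e^{-\gamma r-\zeta\xi_r^2}}{1-e^{-2\gamma(1-g\zeta)r}}\qquad(r>0).$$
The ratio $\hat w_r/\tilde w_r$ equals $1$ at $\zeta=0$. It is analytic and bounded for $|\zeta|\le(N+|r|)^{-2}$, and on that disc it is $1+O(e^{-\Lambda})$ if $|\xi_r|\le\Lambda$. So its Taylor polynomial $\rho_r(\zeta)$ of degree $L$ satisfies (16) for $|\zeta|\le N^{-3}$.

The matrices $M_{\rho\tilde w}$ and $M_{\hat w}$ agree to order $L$ at $\zeta=0^+$. Apply (17) and Cauchy's estimate on the disc $|\zeta|\le N^{-3}$. They show that the first $L$ Taylor coefficients of $\Theta$ are the $\Xi_l$, up to constants and negligible errors. Step 1 completes the proof. ∎

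From now on fix $L\ge k$ so large that the error in (13) is at most $N^{-2k}$.

*Proof of part (b).* Put $X=\sum_{l=k-1}^Lg^{-l}\Xi_l$, and let $P_t\propto1_{\mathcal G_D}\,e^{H-tX}$ for $0\le t\le1$. By Lemma 2 and Proposition 4, $d(P,P_0)=O(N^{-2k})$. By Lemma 3, $P_1$ is a $k$-body gas of the stated kind. For $k=2$ it is $Q$ conditioned on $\mathcal G_D$, which is negligibly far from $Q$.

Let $\mathcal E(v)=\sum_{i<j}(v_i-v_j)^2/|\theta_{ij}|^2$. The pair weight of $Q$ is $\sin(\theta/2)S(\theta)$, and $S$ is positive and concave on $(0,2\pi)$. Hence $-\nabla^2\log Q\ge\mathcal E$. Rotation invariance gives
$$v\cdot(\nabla^2\Xi_l)\,v'=-\sum_{i<j}(\partial_i\partial_j\Xi_l)(v_i-v_j)(v_i'-v_j'),$$
and $|\partial_i\partial_j\Xi_l|\le CD^l(\gamma+|\theta_{ij}|)^{-2}$ by (12). It follows that $-\nabla^2(H-tX)\ge\mathcal E/2$ on $\mathcal G_D$.

The gradient of $\Xi_l$ vanishes at the equally spaced configuration, because its components there are equal and sum to zero. Integrate the Hessian along the segment from that configuration. Distances change by at most $2D/N\ll\gamma$ along it, and $\sum_{i<j}(\gamma+|\theta_{ij}|)^{-2}\le CN^2/\gamma$. So Cauchy–Schwarz gives
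$$|v\cdot\nabla\Xi_l|\le CD^{l+1}\gamma^{-1/2}\mathcal E(v)^{1/2}.$$
Since $\sigma_k=g^{1-k}\gamma^{-1/2}$, we obtain $|v\cdot\nabla X|\le CD^k\sigma_k\,\mathcal E(v)^{1/2}$.

For a log-concave density $e^{-\Phi}$ on a convex set, the Brascamp–Lieb inequality [15] states that
$$\operatorname{Var}X\le\Big\langle\sup_v\frac{(v\cdot\nabla X)^2}{v\cdot(\nabla^2\Phi)v}\Big\rangle.$$
The constant direction, where the Hessian vanishes, is handled by adding a small multiple of $|\theta|^2$ to $\Phi$ and letting it tend to zero. Thus $\|\partial_tP_t\|_1\le(\operatorname{Var}_{P_t}X)^{1/2}\le CD^k\sigma_k$. Integration over $t$ gives (5). ∎

The lower bound has to exclude potentials about which nothing is known. We will make many small deformations of the spectrum in disjoint arcs, each of which can be switched on or off. Every $k$-body energy is then a polynomial of degree at most $k$ in the switches.

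The tool is Kane's theorem [16]. If $\varphi$ is a real polynomial of degree at most $d$ on $\{0,1\}^m$, $m\geq2$, then under the uniform law
$$\sum_{\nu=1}^m\Pr\big(\text{flipping }s_\nu\text{ changes }1_{\varphi>0}\big)\le C_d\sqrt m\,(\log m)^{C_d}.\tag{19}$$
Its use for anticoncentration follows the work of Kane and of Meka, Nguyen and Vu [17]. We remove weak dependence by the Edwards–Sokal construction, which Chang applied to linear sums [18].

**Lemma 5.** *Let $(k+1)R$ variables $s_\nu\in\{0,1\}$ be divided into $R\ge2$ blocks of size $k+1$. Let their law be proportional to $\exp\sum_Ac_A\prod_{\nu\in A}s_\nu$, where $\sum_{A\ni\nu}|c_A|\le1$ for every $\nu$. Let $\varphi$ have degree at most $d$. Suppose that its mixed difference in the $k+1$ variables of each block has modulus at least $b>0$ everywhere. Then for $x\ge0$,*
$$\Pr(|\varphi|\le x)\le C(1+x/b)\,R^{-1/2}(\log R)^C,\qquad C=C(k,d).$$

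*Proof.* It suffices to bound the probability of the event $\Omega$ that $\varphi$ lies in a given interval of length $2^{-k-1}b$.

Given $s$, mark each set $A$ independently with probability $1-\exp(-|c_A|-c_A\prod_{\nu\in A}s_\nu)$. Call a block *free* if it meets no marked set. Given $s$, each block is free with probability at least $e^{-2k-2}$. So if $R'$ counts the free blocks, then $R\Pr(\Omega)\le e^{2k+2}\langle R'1_\Omega\rangle$.

Condition on the marks and on the variables in marked sets. An unmarked set contributes the constant $e^{-|c_A|}$ to the joint weight, so the remaining variables are independent and uniform.

By the bound on the mixed difference, no subcube spanned by a free block lies inside $\Omega$. If such a subcube meets $\Omega$, one of its edges leaves $\Omega$. Hence $R'$ times the conditional probability of $\Omega$ is at most $2^{k+1}\sum_\nu\Pr(\text{flipping $s_\nu$ changes }1_\Omega)$, the sum being over the remaining variables. Apply (19) at the two ends of the interval. ∎

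*Proof of part (a).* Truncating the factors $\psi_I$ and then adding a small constant changes $Q'$ arbitrarily little in total variation. We may therefore assume that every $\log\psi_I$ is bounded.

*The deformations.* Let $\mathcal K$ be the kernel of the top-degree form in $\Xi_{k-1}$. It has $k+1$ arguments. By Lemma 3 and Fourier inversion, $\partial_1\cdots\partial_{k+1}\mathcal K\not\equiv0$. Choose $k+1$ disjoint closed intervals inside some $(0,\ell)$, on whose product this derivative does not vanish. Scale them by $\gamma$ and repeat them with period $\ell\gamma$. This gives $R=\lfloor2\pi/\ell\gamma\rfloor$ blocks of arcs $I_\nu\subset(0,2\pi)$, separated by gaps of order $\gamma$.

Let $v_\nu$ be $D^{-2}/N$ times a fixed smooth bump with values in $[0,1]$, rescaled to $I_\nu$. Put $\mathsf V_\nu=\sum_iv_\nu(\theta_i)\partial_i$ and $\mathsf V_A=\prod_{\nu\in A}\mathsf V_\nu$. These fields commute. Let $\phi^s$ be the time-one flow of $\sum_\nu s_\nu\mathsf V_\nu$.

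The flow preserves the labels, and each level is moved by at most one switch. Hence a function of $m$ levels has degree at most $m$ in $s\in\{0,1\}^{(k+1)R}$.

Sample $\theta$ from $P$ and, independently, a uniform $s$. Put $\theta^0=\phi^{-s}\theta$. Given $\theta^0$, the law of $s$ is proportional to $P(\phi^s\theta^0)\operatorname{Jac}\phi^s(\theta^0)$. By Lemma 2 we need only consider $\theta^0$ for which some corner $\phi^s\theta^0$ lies in $\mathcal G_D$. The whole solid cube then lies in $\mathcal G_{2D}$. By Proposition 4, the law of $s$ is within a factor $2$ of the law proportional to $e^{\mathcal H(s)}$, where
$$\mathcal H(s)=H(\phi^s\theta^0)+\log\operatorname{Jac}\phi^s(\theta^0).$$

*The switches are weakly dependent.* The multilinear coefficient $c_A$ of $\mathcal H$ is an average of $\mathsf V_AH$ over a face of the cube, with $\operatorname{div}\mathsf V_\nu$ added when $A=\{\nu\}$. Since $\sum_iv_\nu(\theta_i)\asymp\gamma D^{-2}$, (12) gives
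$$|\mathsf V_A\Xi_l|\le CD^{-2|A|}\,D^{\,l+2-|A|}\,(1+\operatorname{diam}A/\gamma)^{-q},\tag{20}$$
where $\operatorname{diam}A$ is the diameter of the union of the arcs. So the terms $g^{-l}\Xi_l$ contribute $O(1/g)$ to $\sum_{A\ni\nu}|c_A|$.

The remaining part of $H$ is
$$\log Q=\log\Delta^2+\iint\mathcal K_0(x-y)\,d\mu\,d\mu+\text{const},\qquad\mathcal K_0(x)=\sum_{a\ge1}\frac{\eta_a}a\cos ax.$$
Two summations by parts give $|\mathcal K_0''(x)|\le C(\gamma+|x|)^{-2}$. Hence $|\mathsf V_\nu\mathsf V_{\nu'}\log Q|\le CD^{-4}\gamma^2/\operatorname{dist}(I_\nu,I_{\nu'})^2$, which sums over $\nu'\ne\nu$ to $O(D^{-4})$. A single $\mathsf V_\nu$ applied to the $\mathcal K_0$ term gives $O(1/D)$.

Finally,
$$\mathsf V_\nu\log\Delta^2+\operatorname{div}\mathsf V_\nu=\sum_{i,j}\kappa(\theta_i,\theta_j),\qquad\kappa(x,y)=\tfrac12\big(v_\nu(x)-v_\nu(y)\big)\cot\frac{x-y}2 ,$$
where $\kappa(x,x)=v_\nu'(x)$. Expand the double sum around the uniform density.

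- The constant term vanishes, since $\iint\kappa\,dx\,dy=0$.
- The derivative of $\int\kappa\,dy$ is at most $CD^{-2}N^{-1}\gamma\,(\gamma+\operatorname{dist}(x,I_\nu))^{-2}$. So the term linear in $\mu$ is $O(1/D)$.
- The derivative $\partial_x\partial_y\kappa$ is at most $CD^{-2}g^{-1}(\gamma+|x-y|)^{-2}$, and it vanishes unless $x$ or $y$ lies in $I_\nu$. So the quadratic term is $O(1/g)$.

Altogether $\sum_{A\ni\nu}|c_A|=O(1/D)$, as Lemma 5 requires.

*The mixed differences are large.* Let $A$ be a block. Since $|A|=k+1\ge3$, the operator $\mathsf V_A$ annihilates $\log Q$ and all forms of degree at most $k$. By the choice of the arcs, $\mathsf V_A\Xi_{k-1}$ has a fixed sign and modulus at least $cD^{-2k-2}$. Periodization affects this negligibly. By (20), the terms $g^{-l}\Xi_l$ with $l\ge k$ are smaller than $g^{1-k}\Xi_{k-1}$ under $\mathsf V_A$ by a factor $O(D/g)$.

Now take $\varphi(s)=(\log Q'-H)(\phi^s\theta^0)$, a polynomial of degree at most $L+2$. The mixed difference of $\log Q'$ over a block is zero. That of $\varphi$ therefore has modulus at least $b=c'D^{-2k-2}g^{1-k}$. Lemma 5 and (13) give
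$$P\big(|\log(Q'/P)|\le x\big)\le D^{2k+3}\big(\sqrt\gamma+x/\sigma_k\big)\qquad(x\ge0).\tag{21}$$

First take $x=\log N$. The overlap $\int\min(P,Q')=1-d(P,Q')$ exceeds the left side of (21) by at most $2/N$. Since $\sqrt\gamma\le1/\sigma_k$, the overlap is at most $D^{2k+4}/\sigma_k$.

Next take $x=D^{-2k-4}\min(1,\sigma_k)$. For small $\delta$ the right side of (21) is below $\frac12$. Then $|Q'/P-1|\ge x/2$ with $P$-probability at least $\frac12$, so $d(P,Q')\ge x/8$. Both inequalities in (4) follow. ∎

To summarize, for two coupled grains the best $k$-body description of the whole spectrum obeys
$$\inf_{Q'}d(P,Q')\longrightarrow\begin{cases}0,&\alpha>1/(2k-1),\\ 1,&\alpha<1/(2k-1).\end{cases}$$
The JPB potential attains the optimal threshold and the optimal error exponent among all pair interactions. No fixed number of bodies suffices for every $\alpha>0$, although the conductance diverges for all of them.

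The first interaction that the pair gas misses is explicit. Fourier transforming the first term of (11), and using
$$\int\prod_{i=1}^3\operatorname{sech}(x-x_i)\,dx=\frac\pi2\prod_{i<j}\operatorname{sech}\frac{x_i-x_j}2,$$
we find $g^{-1}\Xi_1=-\frac{2}{3!}\int f_3\,d\mu^{\otimes3}$, where $f_3$ is the periodization of
$$f_3(\theta_1,\theta_2,\theta_3)=\frac{\pi^2}{4g}\prod_{i<j}\operatorname{sech}\frac{\pi(\theta_i-\theta_j)}{2E_c}.\tag{22}$$
This is a repulsive three-body potential of strength $1/g$ and range $E_c$, acting on the density fluctuations. It explains the exponent $1/3$. Each of the $N/g$ Thouless windows contributes an error of order $1/g$, and these errors add in quadrature.

The theorem has several restrictions. It concerns the joint law of all levels, so the pair gas may still describe correlations of fixed order well when $g^3\ll N$. It does not determine the distance exactly at threshold. It is proved for the unitary class, for $g$ a power of $N$, and for one nonzero diffusion mode. This example rules out pairwise additivity as a general consequence of a large conductance, but the threshold for diffusion in a $d$-dimensional sample may be different and remains open.
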